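# From Stahl to Hexagons: Sharp Width Asymptotics for Shallow XNet on Fractional Powers of Two Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

One-hidden-layer XNet is known to approximate analytic functions faster than any power of its width. We ask how far this extends to singular targets $x_1^{\alpha_1}\cdots x_d^{\alpha_d}h(x)$ on $[0,1]^d$, where the $\alpha_j$ are positive non-integers, $h$ is analytic on the closed cube, and $h(0)\ne0$.

With unrestricted weights, the least width that achieves $L^q$ error $\varepsilon$ has exact order $\log^{2d}(1/\varepsilon)$, for every $1\le q\le\infty$. For $d=2$ we also find the constant. As $\varepsilon\to0$, the width is asymptotic to

$$\frac{\log^4(1/\varepsilon)}{64\pi^4(\alpha_1+1/q)(\alpha_2+1/q)}.$$

In particular, the best uniform error for $\sqrt{xy}$ with $N$ neurons is $\exp(-(2\pi+o(1))N^{1/4})$. This is a two-variable counterpart of the Ganelius–Stahl exponent for $x^\alpha$. For $d\ge3$, our upper and lower width bounds differ by a lattice packing density, which is $45/49$ when $d=3$.

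## 1 Introduction

The appeal of rational activations is that rational functions resolve singularities cheaply. In one variable the price is known precisely: degree $N$ gives error about $e^{-2\pi\sqrt{\alpha N}}$ for $x^\alpha$ on $[0,1]$. In several variables each neuron sees only one linear form, and the classical theory does not give the price.

Li, Zheng and Xia [11] study shallow **XNet**, built from the Cauchy activation of [10],

$$t\longmapsto\frac{\lambda_1t+\lambda_2}{t^2+\tau^2}.$$

Their Theorem 3.2 gives error $O(N^{-r})$, for every $r$, on analytic targets. Their Remark 3.3 points to the theorems of Newman and Stahl and leaves the extension to non-smooth targets open. We settle the order for products of fractional powers in every dimension, and the leading constant in the plane.

**Main theoretical result.** Let $f(x)=x^\alpha h(x)$ on $[0,1]^d$, with positive non-integer exponents, $h$ analytic on the closed cube, and $h(0)\neq0$. Put $\beta_j=\alpha_j+1/q$. Up to a factor $1+o(1)$, the least width that achieves $L^q$ error $e^{-L}$ lies between

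$$\mathcal N(L)=\frac{L^{2d}}{(2\pi)^{2d}\,(d!)^2\,\beta_1\cdots\beta_d}\qquad\text{and}\qquad\frac{\mathcal N(L)}{\delta_d}.\tag{1}$$

Here $\delta_d$ is the lattice packing density of the difference body of a $d$-simplex.

- **In the plane** that body is a hexagon. Hexagons tile, so the two bounds coincide.
- **In three dimensions** it is a cuboctahedron. The constant in the exponent of the error is determined to within 1.5%.
- **In every dimension** that constant is determined to within a factor $\sqrt2$.

**Why this matters.** The lower bound holds for each individual target and for all weights, however large and however much they cancel. No training method can beat it. For $h=1$, two hidden layers need only $O(L^2)$ neurons, so the result also measures the cost of giving up depth.

## 2 Related Work

**Univariate Rational Approximation.** Newman [14] discovered root-exponential convergence. Ganelius [4] found the exponent for $x^\alpha$, Stahl [18] found the full asymptotics, and integral norms are treated in [21]. Tapered poles [20] combined with a low-degree correction attain the optimal exponent [6], also with an analytic factor [22]. Our construction borrows both ideas. Darrow [3] recently obtained sharp exponents for Gaussian, exponential and rational approximation on the line, with multivariate consequences obtained by restricting to lines.

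**Singularities in Several Variables.** Boullé, Herremans and Huybrechs [2] construct tensor-product rational approximants for edge singularities. Huybrechs [8] tests such schemes on products of powers in two and three variables, and observes root-exponential convergence in the number of terms per coordinate. Exponential-type upper bounds are also known for deep ReLU networks [12]. We know of no earlier result that gives the optimal constant, for a free-weight shallow network, on a target that is singular in two variables at once.

**Lattice Rules and Cubature Bounds.** The link between sampling lattices and packing goes back to Petersen and Middleton [16]; see [17] for its use in integration. Bounding Mellin transforms of rational functions through zero-free tubes is as in [15]. Our lower bound adapts the classical cubature argument of testing against a square that annihilates the nodes [19], a univariate form of which also appears in [3]. The kernel we use is modelled on the Loewner matrix [1], and the counting of test functions follows Landau's phase-space principle [9]. Obtaining derivatives from clusters of neurons is due to Mhaskar [13], among others.

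## 3 Theoretical Foundations

### 3.1 Limitations of Existing Bounds

The theorem of [11] does not apply to $x^\alpha$, which is singular on $d$ faces of the cube. In the other direction, a network of width $N$ restricts to a rational function of degree at most $2N$ on a line. Stahl's theorem on an edge of the cube therefore shows only that uniform error $e^{-L}$ needs width $\gtrsim L^2$. Reaching $L^{2d}$ requires an argument that sees all $d$ scales at once.

### 3.2 Sharp Rates for Shallow XNet

**(1) The Network Class.** Let $Q=[0,1]^d$, and let $\|\cdot\|_q$ be the norm of $L^q(Q)$. The class $\mathcal X_N$ consists of the functions

$$g(x)=\sum_{i=1}^N\frac{\lambda_{1,i}(w_i\cdot x+b_i)+\lambda_{2,i}}{(w_i\cdot x+b_i)^2+\tau_i^2}$$

with arbitrary real parameters and $\tau_i\ne0$. Put

$$E_N(f)=\inf_{g\in\mathcal X_N}\|f-g\|_q,\qquad N_\varepsilon(f)=\min\{N:E_N(f)<\varepsilon\}.$$

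Since

$$\frac{\lambda_1t+\lambda_2}{t^2+\tau^2}=\operatorname{Re}\frac{\lambda_1+\mathrm i\lambda_2/\tau}{t+\mathrm i\tau},$$

every neuron has the form $\operatorname{Re}(\lambda/\ell)$, where $\lambda\in\mathbb C$ and $\ell$ is a complex affine function with no zero on $Q$. Conversely, if $\ell$ is real and positive on $Q$, letting $\tau\to0$ shows that $1/\ell$ is a uniform limit of single neurons.

**(2) The Governing Convex Body.** On $\mathbb R^d$ define the norm

$$\|\xi\|_*=\max\Big(\sum_j\xi_j^+,\ \sum_j\xi_j^-\Big)=\frac12\Big(\sum_j|\xi_j|+\Big|\sum_j\xi_j\Big|\Big).$$

Its unit ball is $D=\Delta-\Delta$, where $\Delta=\{\xi\ge0:\sum_j\xi_j\le1\}$. In each orthant $D$ is a product of two simplices, so

$$\operatorname{vol}D=\sum_{i=0}^d\binom di\frac1{i!\,(d-i)!}=\frac1{d!}\binom{2d}d.$$

Let $\delta_d$ be the maximum of $\operatorname{vol}(D/2)/\det\Xi$ over lattices $\Xi$ whose nonzero vectors satisfy $\|\xi\|_*\ge1$. These are exactly the lattices that pack $D/2$, or equivalently $\Delta$. Hence $\delta_d\le1$, and clearly $\delta_1=1$.

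- For $d=2$, take $\Xi=\frac12\{(i,j)\in\mathbb Z^2:i\equiv j\bmod3\}$. The integer vectors of norm one are $\pm(1,0),\pm(0,1),\pm(1,-1)$, and none satisfies the congruence. So $\Xi$ is admissible. Since $\det\Xi=3/4=\operatorname{vol}(D/2)$, we get $\delta_2=1$.
- For $d=3$, the densest lattice packing of tetrahedra has density $18/49$ [7]. Thus $\delta_3=\frac{20}{8}\cdot\frac{18}{49}=\frac{45}{49}$.
- In general $\delta_d\ge2^{1-d}$. This is the Minkowski–Hlawka bound, which holds for every centrally symmetric convex body [5].

**(3) The Univariate Benchmark.**

**Theorem 3.1** (Stahl [18]). *For non-integer $\alpha>0$, the best uniform error for $x^\alpha$ on $[0,1]$ by rational functions of degree $N$ is asymptotic to $4^{1+\alpha}|\sin\pi\alpha|\,e^{-2\pi\sqrt{\alpha N}}$.*

We quote this for comparison only. Our proofs do not use it.

**(4) New Result: The Width of Shallow XNet.**

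**Theorem 3.2.** *Let $d\ge1$ and $1\le q\le\infty$. Let $\alpha_1,\dots,\alpha_d$ be positive non-integers, and let $h$ be real analytic on a neighbourhood of $Q$ with $h(0)\ne0$. Put $f=x^\alpha h$ and $\beta_j=\alpha_j+1/q$, and define $\mathcal N$ by (1). Then, as $\varepsilon\to0$,*

$$(1-o(1))\,\mathcal N\big(\log\tfrac1\varepsilon\big)\ \le\ N_\varepsilon(f)\ \le\ \big(\delta_d^{-1}+o(1)\big)\,\mathcal N\big(\log\tfrac1\varepsilon\big).$$

*Equivalently, every limit point of $N^{-1/(2d)}\log(1/E_N(f))$ lies in $[\delta_d^{1/(2d)}c_*,\,c_*]$, where*

$$c_*=2\pi\big((d!)^2\beta_1\cdots\beta_d\big)^{1/(2d)}.$$

*In particular, for $d=2$,*

$$E_N(f)=\exp\Big(-(2\pi+o(1))\,(4\beta_1\beta_2N)^{1/4}\Big).$$

*Sketch.* (1) Up to $o(L^{2d})$ neurons, $f$ is an integral of the functions $1/(1+w\cdot x)$. (2) In the variables $u=\log w$, the Fourier transform of the integrand decays like $e^{-\pi\|\xi\|_*}$. We discretize with lattices dual to a packing of $D$, made coarser where the target is small. (3) For the lower bound, averaging a derivative along chords attaches a Hermitian form to each function. A neuron contributes at most one positive direction to this form, while the target has about $\mathcal N(L)$ positive directions of size at least $e^{-L-o(L)}$. Appendix A gives the full proof. □

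**Remark 3.3.** The lower bound is proved for all sums of terms $\operatorname{Re}(\lambda/\ell)$ with $\ell$ complex affine and zero-free on $Q$. The upper bound uses only real $\ell$. So for these planar targets, neither the parameters $\lambda_2,\tau$ nor complex input weights improve the leading constant.

**(5) Neuron Efficiency and Depth.**

**Corollary 3.4.** *Let $f=x^\alpha$ with positive non-integer exponents. For uniform error $\varepsilon$ on $Q$, one hidden layer of Cauchy neurons needs $\Theta(\log^{2d}(1/\varepsilon))$ neurons. With two hidden layers, $O(\log^2(1/\varepsilon))$ neurons suffice.*

*Proof.* The first claim is Theorem 3.2. By its case $d=1$, a first layer with $O(\log^2(1/\varepsilon))$ neurons provides linear combinations $y_j$ within $\varepsilon/(4d)$ of $x_j^{\alpha_j}$. Moreover,

$$\partial_{w_1}\cdots\partial_{w_d}(1+w\cdot y)^{-1}\big|_{w=0}=(-1)^d\,d!\,y_1\cdots y_d.$$

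A difference quotient with $2^d$ second-layer neurons therefore approximates the product arbitrarily well on bounded sets. □

## 4 Worked Examples

The figures here follow from Theorem 3.2. We report no numerical experiments.

**Table 1:** Best error $\exp(-(c+o(1))N^{1/(2d)})$ for $\sqrt{x_1\cdots x_d}$. For $d=3$, the range contains all limit points.

| $d$ | Norm | Body $D$ | $\delta_d$ | Constant $c$ |
|---|---|---|---|---|
| 1 | uniform | interval | $1$ | $\sqrt2\,\pi$ |
| 2 | uniform | hexagon | $1$ | $2\pi$ |
| 2 | $L^2$ (RMSE) | hexagon | $1$ | $2\sqrt2\,\pi$ |
| 3 | uniform | cuboctahedron | $45/49$ | between $7.95$ and $8.08$ |

**An asymptotically optimal planar network.** For error about $e^{-L}$, all but a vanishing fraction of our neurons have the form $1/(1+e^{u_1}x+e^{u_2}y)$. The points $u$ fill the triangle $u\ge0$, $\beta\cdot u\le L$. Near a point where $L-\beta\cdot u=t$, they form the lattice

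$$\frac{4\pi^2}{3t}\,\{(i,j)\in\mathbb Z^2:3\mid i+j\},$$

a linear image of the hexagonal lattice. These positions do not depend on $h$.

**Comparison with tensor products.** For $h=1$ and the uniform norm, multiplying out two of Stahl's approximants gives about $L^4/(16\pi^4\alpha_1\alpha_2)$ product kernels. The optimal XNet has one quarter as many terms.

## 5 Conclusion and Outlook

For products of positive non-integer powers with an analytic factor that does not vanish at the corner, shallow XNet converges at the rate $\exp(-\Theta(N^{1/(2d)}))$. In the plane the constant is exact, because the relevant convex body tiles.

For $d\ge3$ the exact constant remains open, and we do not know whether non-lattice networks can close the gap. Our results are asymptotic, and we do not bound the coefficients of the lower-order correction neurons. Polygons with several singular corners are a natural next case.

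## References

[1] A. C. Antoulas and B. D. O. Anderson. On the scalar rational interpolation problem. *IMA J. Math. Control Inform.*, 3, 1986.

[2] N. Boullé, A. Herremans, and D. Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202, 2023.

[3] D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

[4] T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. *Analysis Math.*, 5, 1979.

[5] P. M. Gruber and C. G. Lekkerkerker. *Geometry of Numbers*. North-Holland, 2nd edition, 1987.

[6] A. Herremans, D. Huybrechs, and L. N. Trefethen. Resolution of singularities by rational functions. *SIAM J. Numer. Anal.*, 61, 2023.

[7] D. J. Hoylman. The densest lattice packing of tetrahedra. *Bull. Amer. Math. Soc.*, 76, 1970.

[8] D. Huybrechs. How different is rational approximation from piecewise polynomial approximation? arXiv:2608.11120, 2026.

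[9] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

[10] X. Li, Z. Xia, and H. Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

[11] X. Li, X. Zheng, and Z. Xia. From Kolmogorov to Cauchy: Shallow XNet surpasses KANs. 2025.

[12] C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. *Found. Comput. Math.*, 23, 2023.

[13] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[15] L. Nilsson and M. Passare. Mellin transforms of multivariate rational functions. *J. Geom. Anal.*, 23, 2013.

[16] D. P. Petersen and D. Middleton. Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces. *Information and Control*, 5, 1962.

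[17] I. H. Sloan and T. R. Osborn. Multiple integration over bounded and unbounded regions. *J. Comput. Appl. Math.*, 17, 1987.

[18] H. R. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 190, 2003.

[19] A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[20] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 147, 2021.

[21] N. S. Vyacheslavov. On the approximation of $x^\alpha$ by rational functions. *Math. USSR Izvestiya*, 16, 1981.

[22] S. Xiang and S. Yang. The root-exponential convergence of lightning plus polynomial approximation on corner domains. arXiv:2401.03659, 2024.

## A Proof of Theorem 3.2

### A.1 Notation

Throughout, $L$ is large, and

$$s=L^{3/4},\qquad n=\lceil L\log L\rceil.$$

The constants $c,C>0$ may change from line to line. They depend on $d,q,\alpha,h$, but not on $L$.

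We write $\mathbf 1=(1,\dots,1)$, $|k|=\sum_jk_j$ for vectors $k\ge0$, and $\|u\|$ for the Euclidean norm. Exponentials of vectors and inequalities between vectors are componentwise. The Fourier transform is $\widehat F(\xi)=\int F(u)e^{-\mathrm i\xi\cdot u}du$. Set

$$\phi_w(x)=\frac1{1+w\cdot x}.$$

Both bounds end with the same integral:

$$\frac{\operatorname{vol}D}{(2\pi)^{2d}}\int_{u\ge0}(L-\beta\cdot u)_+^d\,du=\frac{\operatorname{vol}D}{(2\pi)^{2d}}\cdot\frac{d!\,L^{2d}}{(2d)!\,\beta_1\cdots\beta_d}=\mathcal N(L).\tag{2}$$

When $q<d$, we must subtract the slowly decaying tail of $\phi_w$. Let $J=0$ if $q\ge d$. Otherwise let $J$ be the integer with $Jq<d\le(J+1)q$. With $z=w\cdot x$, define

$$\kappa_w(x)=\frac{(-z)^{-J}}{1+z}=\phi_w(x)+\sum_{i=1}^J(-z)^{-i}.$$

In the uniform norm, $\kappa_w=\phi_w$. For all $u\in\mathbb R^d$,

$$\|e^{-\alpha\cdot u}\kappa_{e^u}\|_q\le C(1+\|u\|)\,e^{-\beta\cdot u}.\tag{3}$$

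This is clear for $q=\infty$. For $q<\infty$, substituting $y_j=e^{u_j}x_j$ gives

$$\|\kappa_{e^u}\|_q^q\le e^{-\mathbf 1\cdot u}\int_0^{de^{\|u\|}}z^{d-1-Jq}(1+z)^{-q}\,dz,$$

and (3) follows from the choice of $J$. Also $(\mathbf 1\cdot x)^{-i}\in L^q(Q)$ for $1\le i\le J$, so $\|\kappa_w\|_q\le C$ whenever $w\ge\mathbf 1$.

### A.2 A Correction Space of Lower Order

Let $\Omega_L$ be the set of vectors $(2^{i_1},\dots,2^{i_d})$ with integers $0\le i_j\le n$ and $\min_ji_j\le4s$. Let $V_L$ be the real span of

$$\frac{x^k}{(1+\omega\cdot x)^{|k|+1}}\quad\text{and}\quad\frac{x^k}{(\omega\cdot x)^{|k|+i}},\qquad\omega\in\Omega_L,\quad|k|<n,\quad1\le i\le J.$$

Write $[F]$ for the $L^q$ distance from $F$ to $V_L+\mathrm iV_L$. This is a seminorm bounded by $\|F\|_q$. For real $F$ it equals the distance to $V_L$.

**Lemma A.1.**

1. *$V_L$ lies in the $L^q$ closure of $\mathcal X_{N'}$ for some $N'=o(L^{2d})$.*
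2. *Suppose each $w_j\in\mathbb C$ is either positive or of modulus at most $1/(2d)$. If $\max_j|w_j|\le2^n$ and $\min_j|w_j|\le e^{2s}$, then $[\phi_w]\le Ce^{-cn}$.*
3. *If $w\in[1,2^n]^d$, then $[\kappa_w-\phi_w]\le Ce^{-cn}$.*

*Proof.* (1) The derivative $\partial_b^{i-1}\partial_w^k(b+w\cdot x)^{-1}$ is a nonzero multiple of $x^k(b+w\cdot x)^{-|k|-i}$. Fix $\omega$. The generators of the first kind are uniform limits of difference quotients on one common grid of $n^d$ points near $(b,w)=(1,\omega)$.

For the second kind, use a grid of $Jn^d$ points near $(b,\omega)$ with $b>0$, and then let $b\downarrow0$. The last limit holds in $L^q$, by domination with $(\omega\cdot x)^{-i}$. Hence we may take

$$N'=(J+1)n^d\,\#\Omega_L=O(sn^{2d-1})=o(L^{2d}).$$

(2) Let $\omega_j$ be the least power of two that is at least $\max(1,|w_j|)$. Then $\omega\in\Omega_L$. Obtain $w'$ from $w$ by keeping the positive coordinates and setting the others to zero. On $Q$ we have $|(w-w')\cdot x|\le\frac12$, and $0\le w'\le\omega\le\mathbf 1+2w'$. So $\eta=(\omega-w)\cdot x/(1+\omega\cdot x)$ satisfies

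$$|\eta|\le1-\frac{\frac12+w'\cdot x}{1+\omega\cdot x}\le1-\frac1{2d+2}.$$

Now $\phi_w=\phi_\omega\sum_{r<n}\eta^r+\phi_w\eta^n$. The first term lies in $V_L+\mathrm iV_L$, and $|\phi_w|\le2$.

(3) It suffices to treat $(w\cdot x)^{-i}$ for $1\le i\le J$. By homogeneity we may assume $\min_jw_j=1$. Choose $\omega\in\Omega_L$ with $w\le\omega\le2w$. Then $\eta=(\omega-w)\cdot x/(\omega\cdot x)$ lies in $[0,\frac12]$, and

$$(w\cdot x)^{-i}=(\omega\cdot x)^{-i}\sum_{r\ge0}\binom{r+i-1}r\eta^r.$$

The terms with $r<n$ lie in $V_L$. The remainder has norm at most $Ce^{-cn}$. □

### A.3 The Target as an Integral of Neurons

For a vector $\gamma$ of positive non-integers, put

$$A_\gamma=\Gamma(1+|\gamma|)\prod_j\Gamma(-\gamma_j).$$

The function $\log\Gamma(1+t)$ is convex and vanishes at $0$, so $\prod_j\Gamma(1+\gamma_j)\le\Gamma(1+|\gamma|)$. The reflection formula then gives $|A_\gamma|\ge1$. Let $U=[s,\infty)^d$.

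**Lemma A.2.** *Let $h$ be real analytic near $Q$. There are real numbers $a_k$, depending on $L$, with $|a_k|\le C^{|k|+1}$ and $a_0\to h(0)/A_\alpha$, such that*

$$W(u)=\sum_{|k|\le L^{1/3}}a_ke^{-k\cdot u}\quad\text{satisfies}\quad\Big[x^\alpha h-\int_Ue^{-\alpha\cdot u}W(u)\,\phi_{e^u}\,du\Big]\le Ce^{-2L}.$$

*In particular, $W=h(0)/A_\alpha+o(1)$ uniformly on $[s/2,\infty)^d$.*

*Proof.* **Step 1: Polynomial approximation.** The Chebyshev series of $h$ converges geometrically on a complex neighbourhood of $Q$. Truncating it gives a real polynomial $\sum_{|k|\le CL}h_kx^k$ within $e^{-2L}$ of $h$ on $Q$. These truncations are uniformly bounded on a fixed polydisc about $0$. Cauchy's estimates give $|h_k|\le C^{|k|+1}$, and $h_0\to h(0)$.

**Step 2: Hankel's formula.** Put $r_0=1/(2d)$. Let $\nu_j$ be the sum of two measures:

- $dw/w$ on the ray $[r_0,\infty)$;
- $(e^{-2\pi\mathrm i\alpha_j}-1)^{-1}dw/w$ on the circle $w=r_0e^{\mathrm it}$, $0<t<2\pi$, where $\arg w=t$.

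For $\gamma=\alpha+k$ and $y\ge0$,

$$\int w^{-\gamma_j}e^{-yw}\,d\nu_j(w)=\Gamma(-\gamma_j)\,y^{\gamma_j}.$$

Indeed, the circle contributes $\sum_{r\ge0}\frac{(-y)^r}{r!}\frac{r_0^{r-\gamma_j}}{r-\gamma_j}$, which is the analytic continuation in $\gamma_j$ of the integral over $[0,r_0]$.

Let $\nu=\nu_1\otimes\dots\otimes\nu_d$. On its support, $\operatorname{Re}(1+w\cdot x)\ge\frac12$ for $x\in Q$. Inserting $\phi_w(x)=\int_0^\infty e^{-t(1+w\cdot x)}dt$ and using Fubini's theorem gives

$$A_\gamma x^\gamma=\int w^{-\gamma}\phi_w(x)\,d\nu(w).$$

**Step 3: Removing the small weights.** For $|k|\le CL$, the measure $w^{-\gamma}d\nu$ has total variation at most $e^{CL}$. Its part on $\{\max_j|w_j|>2^n\}$ has variation at most $e^{CL-cn}$, and $|\phi_w|\le2$. Lemma A.1(2) applies to every remaining point outside $[e^s,\infty)^d$. Hence

$$\Big[A_\gamma x^\gamma-\int_Ue^{-\gamma\cdot u}\phi_{e^u}\,du\Big]\le e^{CL-cn}.$$

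Multiply by $a_k=h_k/A_{\alpha+k}$ and sum over $k$. Since $n/L\to\infty$, the total error is $O(e^{-2L})$. Finally, discard the integrals with $|k|>L^{1/3}$. This costs at most $\sum_{|k|>L^{1/3}}C^{|k|+1}e^{-s|k|}=O(e^{-2L})$, because $sL^{1/3}=L^{13/12}$. □

### A.4 Proof of the Upper Bound

Let $F(u)=e^{-\alpha\cdot u}W(u)\kappa_{e^u}$, regarded as a function of $x$. The weight $e^{-\alpha\cdot u}$ has mass $O(e^{-cn})$ on $\{u\ge0:\max_ju_j>n\log2\}$. So Lemmas A.2 and A.1(3) give

$$\Big[f-\int_UF(u)\,du\Big]\le Ce^{-2L}.\tag{4}$$

Let $\mathcal B$ be the family of cubes $B=u_B+[0,s]^d$ with $u_B\in s\{1,2,\dots\}^d$ and $\beta\cdot u_B\le L$. There are $O(L^{d/4})$ of them. Let $G$ be the standard Gaussian density on $\mathbb R^d$, and put

$$\psi_B=1_B*G,\qquad\Phi_B=\psi_BF,\qquad\rho_B(u)=\operatorname{dist}(u,B).$$

**Step 1: A bound in a complex tube.** Let $T$ be the set of $y\in\mathbb R^d$ such that $0,y_1,\dots,y_d$ lie in an interval of length $\pi(1-1/L)$. It is convex and symmetric. We claim that

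$$\|\Phi_B(u+\mathrm iy)\|_q\le\exp\big(-\beta\cdot u_B+Cs-\rho_B(u)^2/4\big)\qquad(u\in\mathbb R^d,\ y\in T).\tag{5}$$

The numbers $1$ and $e^{u_j+\mathrm iy_j}x_j$ lie in a sector of opening $\pi(1-1/L)$. Project onto its bisector. The modulus of any sum of these numbers is then at least $\sin(\pi/2L)\ge1/L$ times the sum of their moduli. Therefore

$$|\kappa_{e^{u+\mathrm iy}}(x)|\le L^{J+1}|\kappa_{e^u}(x)|.$$

Write $\rho=\rho_B(u)$. We have $|\psi_B(u+\mathrm iy)|\le Cs^de^{-\rho^2/2}$. Since $u_j\ge s-\rho$, we also have $|W(u+\mathrm iy)|\le Ce^{L^{1/3}\rho}$. Finally, $\beta\cdot u\ge\beta\cdot u_B-C\rho$ and $\|u\|\le CL+\rho$. Combining these with (3) and the inequality $(L^{1/3}+C)\rho\le\rho^2/4+CL^{2/3}$ proves (5).

**Step 2: Inserting the windows.** Let $\Psi=\sum_B\psi_B$, so that $0\le\Psi\le1$. We bound $\big[\int(\Psi-1_U)F\,du\big]$ on four regions.

- Where $\min_ju_j\le s/2$, we have $1_U=0$ and every $\rho_B\ge s/2$. By (5), the contribution is $O(e^{-cs^2})$.
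- Where $s/2<\min_ju_j\le2s$, the function $W$ is bounded. Lemma A.1(2,3) and the tail bound preceding (4) give $O(e^{-cn})$.
- Where $\min_ju_j>2s$ and $\beta\cdot u\le L-|\beta|s$, the cube $u+[-s,s]^d$ is covered by $\mathcal B$. So $1-\Psi\le Ce^{-s^2/2}$, and (3) gives $O(e^{-s^2/2})$.
- Where $\min_ju_j>2s$ and $\beta\cdot u>L-|\beta|s$, the bound (3) gives $e^{-L+O(s)}$.

Together with (4), this yields

$$\Big[f-\sum_B\int_{\mathbb R^d}\Phi_B(u)\,du\Big]\le e^{-L+O(s)}.\tag{6}$$

**Step 3: Lattice quadrature.** For fixed $x\in Q\setminus\{0\}$, the function $\Phi_B$ is holomorphic near $\mathbb R^d+\mathrm iT$ and has Gaussian decay there. Given $\xi$, consider the two vectors

$$\pi(1-1/L)\,(1_{\xi_j>0})_j\qquad\text{and}\qquad-\pi(1-1/L)\,(1_{\xi_j<0})_j.$$

Both lie in $T$, and one of them, call it $y$, satisfies $\xi\cdot y=\pi(1-1/L)\|\xi\|_*$. Shift the Fourier integral to $\mathbb R^d-\mathrm iy$ and apply (5):

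$$\|\widehat\Phi_B(\xi)\|_q\le\exp\big(-\beta\cdot u_B+Cs-\pi(1-1/L)\|\xi\|_*\big).$$

Fix a lattice $\Xi$ attaining $\delta_d$. Put $t_B=L+1-\beta\cdot u_B\in[1,L+1]$. Let $\Lambda_B$ be the lattice defined by

$$\{\xi:\xi\cdot\Lambda_B\subset2\pi\mathbb Z\}=\frac{t_B}\pi\,\Xi.$$

Its density is

$$\frac1{\det\Lambda_B}=\Big(\frac{t_B}{2\pi^2}\Big)^d\det\Xi=\frac{t_B^d\operatorname{vol}D}{\delta_d\,(2\pi)^{2d}}.\tag{7}$$

Nonzero vectors of $\Xi$ have $\|\xi\|_*\ge1$. Poisson summation therefore gives

$$\Big\|\det\Lambda_B\sum_{u\in\Lambda_B}\Phi_B(u)-\int\Phi_B\Big\|_q\le e^{-\beta\cdot u_B+Cs}\sum_{\xi\in\Xi\setminus0}e^{-(1-1/L)t_B\|\xi\|_*}\le e^{-L+O(s)}.$$

**Step 4: Truncating and counting.** Since $t_B\ge1$, each $\Lambda_B$ has a fundamental cell of diameter $O(1)$. By (5), discarding the nodes with $\rho_B(u)>L^{2/3}$ costs $O(e^{-cL^{4/3}})$.

The remaining nodes satisfy $e^u\in[1,2^n]^d$, and their coefficients have total size $L^{O(1)}$. By Lemma A.1(3), we may replace $\kappa_{e^u}$ by $\phi_{e^u}$ at these nodes. With (6), we conclude that

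$$g=\sum_B\det\Lambda_B\sum_{\substack{u\in\Lambda_B\\\rho_B(u)\le L^{2/3}}}\psi_B(u)\,e^{-\alpha\cdot u}W(u)\,\phi_{e^u}$$

satisfies $[f-g]\le e^{-L+O(s)}$.

The number of terms in $g$ is at most $\sum_B(s+2L^{2/3}+C)^d/\det\Lambda_B$. We have $L^{2/3}=o(s)$ and $s=o(L)$. By (7), this is, up to a factor $1+o(1)$, a Riemann sum for $\delta_d^{-1}$ times the expression in (2).

Lemma A.1(1) adds only $o(L^{2d})$ neurons. Hence width $(\delta_d^{-1}+o(1))\mathcal N(L)$ achieves error $e^{-L+O(L^{3/4})}$. A suitable choice of $L=(1+o(1))\log(1/\varepsilon)$ proves the upper bound. □

### A.5 A Hermitian Form That Counts Neurons

Let $m_j=\lceil\alpha_j\rceil$, and fix an integer $a$ with $2a\ge|m|+d+2$. Write $\theta_j=x_j\partial_j$ and $\Theta=\sum_j\theta_j$, and define

$$\mathcal D=\prod_{r=|m|+1}^{2a-1}(\Theta+r)\ \partial^m.$$

We have $x^m\Theta=(\Theta-|m|)x^m$, and $x^m\partial^m$ is a polynomial in the $\theta_j$. Hence $x^m\mathcal D=P(\theta_1,\dots,\theta_d)$ for a polynomial $P$ of degree $2a-1$.

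For real $F\in C^\infty((0,1)^d)$ and complex $\chi\in C_c^\infty((0,\infty)^d)$, put

$$K_F(x,y)=\int_0^1(t(1-t))^{a-1}(\mathcal DF)\big((1-t)x+ty\big)\,dt,$$

$$\mathcal H_F(\chi)=\iint\chi(p)\overline{\chi(p')}\,e^{-m\cdot(p+p')/2}K_F(e^{-p},e^{-p'})\,dp\,dp'.$$

The kernel is real and symmetric, so $\mathcal H_F(\chi)$ is real. It is linear in $F$.

**Lemma A.3** (One positive direction per neuron). *If $g\in\mathcal X_N$, then $\mathcal H_g\le0$ on a complex subspace of codimension at most $N$. If $w\ge0$, then $(-1)^{|m|}\mathcal H_{\phi_w}\ge0$.*

*Proof.* Let $\ell=b+w\cdot x$ be complex affine with no zero on $Q$. From $(\Theta+r)\ell^{-r}=rb\,\ell^{-r-1}$ we get

$$\mathcal D\ell^{-1}=(-1)^{|m|}(2a-1)!\,w^mb^{2a-1-|m|}\,\ell^{-2a}.$$

We use the beta integral, also known as Feynman's identity:

$$\int_0^1\frac{(t(1-t))^{a-1}\,dt}{((1-t)X+tY)^{2a}}=\frac{((a-1)!)^2}{(2a-1)!}\,\frac1{X^aY^a}.$$

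It is classical for $X,Y>0$. By homogeneity and analytic continuation in $Y/X$, it holds whenever the segment $[X,Y]$ avoids $0$. Extending $K$ linearly to complex functions, we obtain

$$K_{1/\ell}(x,y)=(-1)^{|m|}((a-1)!)^2\,w^mb^{2a-1-|m|}\,\ell(x)^{-a}\ell(y)^{-a}.$$

This proves the second claim.

For a neuron $\operatorname{Re}(\lambda/\ell)$, absorb a square root of the constant into each factor. The kernel then has the form

$$\operatorname{Re}\big(k(x)k(y)\big)=k_1(x)k_1(y)-k_2(x)k_2(y),\qquad k=k_1+\mathrm ik_2.$$

Its form is nonpositive under the single linear condition $\int\chi(p)e^{-m\cdot p/2}k_1(e^{-p})\,dp=0$. Impose this condition for each neuron. □

**Lemma A.4** (Continuity). *Suppose $\chi$ is supported in $(0,R)^d$ with $R\ge1$. Put*

$$M(\chi)=\max_{|k|\le2a}\ \sup_p\ e^{\mathbf 1\cdot p/(2q)}|\partial^k\chi(p)|.$$

*Then $|\mathcal H_F(\chi)|\le CR^{2d}M(\chi)^2\|F\|_q$.*

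*Proof.* Let $z=(1-t)e^{-p}+te^{-p'}$ and

$$Z=(t(1-t))^{a-1}e^{-m\cdot(p+p')/2}z^{-m}.$$

The operator $\partial_{p_j}+\partial_{p'_j}$ annihilates $Z$ and acts on $F(z)$ as $-\theta_j$. Integration by parts gives

$$\mathcal H_F(\chi)=\iiint Z\,F(z)\,P(\partial_p+\partial_{p'})\big(\chi(p)\overline{\chi(p')}\big)\,dt\,dp\,dp'.$$

By the AM–GM inequality, $z_j\ge\sqrt{t(1-t)}\,e^{-(p_j+p_j')/2}$. Since $2a-2\ge|m|+d$, it follows that $Zz^{-\mathbf 1/q}\le e^{\mathbf 1\cdot(p+p')/(2q)}$. So the integrand is at most $CM(\chi)^2|F(z)|z^{\mathbf 1/q}$ in modulus.

Fix $t$ and $p'-p$. Then $\log z=-p+\text{const}$, so $F(z)z^{\mathbf 1/q}$ has $L^q(dp)$ norm at most $\|F\|_q$ on the domain of integration. By Hölder's inequality, its $L^1(dp)$ norm is at most $R^d\|F\|_q$. Now integrate over $t\in(0,1)$ and $p'-p\in(-R,R)^d$. □

**Lemma A.5** (The symbol of a power). *We have*

$$\mathcal H_{x^\alpha}(\chi)\ge c\int(1+\|\xi\|_*)^{-d-1}e^{-2\pi\|\xi\|_*}\,\big|\big(e^{-\alpha\cdot p/2}\chi\big)^{\wedge}(\xi)\big|^2\,d\xi.$$

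*Proof.* By the choice of $m$, we have $\mathcal Dx^\alpha=c_1x^{\alpha-m}$ with $c_1>0$. Substitute $t=1/(1+e^{-\sigma})$. Then $dt=t(1-t)\,d\sigma$, $t(1-t)=(2\cosh(\sigma/2))^{-2}$, and

$$(1-t)e^{-p_j}+te^{-p'_j}=e^{-(p_j+p_j')/2}\,\frac{\cosh((\sigma+p_j-p_j')/2)}{\cosh(\sigma/2)}.$$

Put $S_\mu(\sigma)=(2\cosh(\sigma/2))^{-\mu}$. Let $\mu_j=m_j-\alpha_j>0$ for $1\le j\le d$, and let $\mu_0=2a-\sum_{j=1}^d\mu_j>0$. Then

$$e^{-m\cdot(p+p')/2}K_{x^\alpha}(e^{-p},e^{-p'})=c_1e^{-\alpha\cdot(p+p')/2}S(p-p'),$$

where

$$S(v)=\int_{\mathbb R}S_{\mu_0}(\sigma)\prod_{j=1}^dS_{\mu_j}(\sigma+v_j)\,d\sigma.$$

The function $S$ is even and integrable, with

$$\widehat S(\xi)=\widehat S_{\mu_0}\Big(\sum_j\xi_j\Big)\prod_{j=1}^d\widehat S_{\mu_j}(\xi_j).$$

The beta integral and Stirling's formula give, for real $r$,

$$\widehat S_\mu(r)=\frac{|\Gamma(\mu/2+\mathrm ir)|^2}{\Gamma(\mu)}\ge c\,(1+|r|)^{-1}e^{-\pi|r|}.$$

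Since $\sum_j|\xi_j|+|\sum_j\xi_j|=2\|\xi\|_*$, Plancherel's theorem finishes the proof. □

### A.6 Proof of the Lower Bound

Multiplying $f$ by a nonzero constant changes $\log(1/\varepsilon)$ by $O(1)$. So we may assume $h(0)=2$.

**Step 1: Removing the analytic factor.** Apply Lemma A.2 to $h-1$, and let $\mathcal M$ be the integral of neurons that it provides. For large $L$, its density has the sign of $A_\alpha$ throughout $U$. That sign is $(-1)^{|m|}$.

On compact subsets of $(0,1)^d$, each derivative of $\phi_w$ is bounded uniformly in $w\ge0$. So $\mathcal M$ is smooth there, and we may differentiate under the integral. Lemma A.3 gives $\mathcal H_{\mathcal M}\ge0$.

Now let $g\in\mathcal X_N$. By Lemmas A.2 and A.1(1), subtracting a network of width $N'=o(L^{2d})$ from $g$ gives $\tilde g\in\mathcal X_{N+N'}$ with

$$\|x^\alpha+\mathcal M-\tilde g\|_q\le\|f-g\|_q+Ce^{-2L}.\tag{8}$$

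**Step 2: A nearly biorthogonal system.** Let $l=L^{1/3}$. Let $\vartheta$ be the convolution of $l^{-d}1_{[-l/2,l/2]^d}$ with a fixed smooth probability density supported in $(-1,1)^d$. Then $\vartheta\ge0$, $\int\vartheta=1$, and $\widehat\vartheta$ vanishes on $(2\pi/l)\mathbb Z^d\setminus\{0\}$.

Let $I$ be the set of pairs $(v,\xi)$ with

$$v\in(l+4)\{1,2,\dots\}^d,\qquad\xi\in\frac{2\pi}l\mathbb Z^d,\qquad\beta\cdot v+2\pi\|\xi\|_*\le L.$$

The cells of this grid have volume $(1+o(1))(2\pi)^d$ and diameter $o(L)$. The region is the dilation by $L$ of a fixed convex body. By (2),

$$\#I=(1+o(1))\,\mathcal N(L).$$

For $(v,\xi)\in I$, define

$$\chi_{v,\xi}(p)=\vartheta(p-v)\,e^{-\mathbf 1\cdot p/(2q)+\|p-v\|^2/2+\mathrm i\xi\cdot p},\qquad\varphi_{v,\xi}(p)=e^{\mathbf 1\cdot p/(2q)-\|p-v\|^2/2+\mathrm i\xi\cdot p}.$$

Each $\chi_{v,\xi}$ is supported in $(0,CL)^d$ and satisfies $M(\chi_{v,\xi})\le e^{CL^{2/3}}$.

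In $L^2(\mathbb R^d)$, the inner product $\langle\chi_{v,\xi},\varphi_{v,\xi'}\rangle$ equals $1$ if $\xi=\xi'$ and $0$ otherwise. If $v'\ne v$, then on the support of $\chi_{v,\xi}$,

$$\|p-v'\|^2-\|p-v\|^2\ge(l/2+3)^2-(l/2+1)^2\ge2l.$$

Hence $|\langle\chi_{v,\xi},\varphi_{v',\xi'}\rangle|\le e^{-l}$ whenever $v'\ne v$.

**Step 3: Choosing the test function.** Suppose $N+N'<\#I$. By Lemma A.3, some nontrivial linear combination $\chi$ of the $\chi_{v,\xi}$ satisfies $\mathcal H_{\tilde g}(\chi)\le0$. Normalize its largest coefficient to have modulus one, and let $(v,\xi)$ be the index of that coefficient. For large $L$,

$$|\langle\chi,\varphi_{v,\xi}\rangle|\ge1-e^{-l}\,\#I\ge\tfrac12,\qquad M(\chi)\le e^{CL^{2/3}}.$$

Write the inner product as $\langle e^{-\alpha\cdot p/2}\chi,\ e^{\alpha\cdot p/2}\varphi_{v,\xi}\rangle$. The second function is $e^{\beta\cdot p/2-\|p-v\|^2/2+\mathrm i\xi\cdot p}$. Its Fourier transform at $\zeta$ has modulus $Ce^{\beta\cdot v/2}e^{-\|\zeta-\xi\|^2/2}$. Plancherel's theorem, the Cauchy–Schwarz inequality and Lemma A.5 give

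$$\frac14\le C\,\mathcal H_{x^\alpha}(\chi)\,e^{\beta\cdot v}\int(1+\|\zeta\|_*)^{d+1}e^{2\pi\|\zeta\|_*-\|\zeta-\xi\|^2}d\zeta\le C\,\mathcal H_{x^\alpha}(\chi)\,L^{d+1}e^{L}.$$

The last inequality uses $\|\zeta\|_*\le\|\xi\|_*+\|\zeta-\xi\|_*$ and the definition of $I$.

**Conclusion.** Since $\mathcal H_{\mathcal M}(\chi)\ge0$ and $\mathcal H_{\tilde g}(\chi)\le0$, Lemma A.4 and (8) give

$$cL^{-d-1}e^{-L}\le\mathcal H_{x^\alpha}(\chi)\le\mathcal H_{x^\alpha+\mathcal M-\tilde g}(\chi)\le e^{CL^{2/3}}\big(\|f-g\|_q+Ce^{-2L}\big).$$

Thus every network of width

$$N<\#I-N'=(1-o(1))\,\mathcal N(L)$$

has error at least $e^{-L-CL^{2/3}}$. Choose $L=(1-o(1))\log(1/\varepsilon)$ so that this quantity is at least $\varepsilon$. This proves the lower bound on $N_\varepsilon(f)$. The statements about $E_N(f)$ follow by inverting the two width bounds, since $E_N(f)$ is nonincreasing in $N$. □
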